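# Upper and Lower Bounds on the Number of Heads for Uniform Approximation with Transformers of Minimal Embedding Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when Transformers can approximate all continuous maps on sequences of $L\ge2$ tokens in $\mathbb R^d$, in the uniform norm, without enlarging the token dimension. For Softmax attention with rotary positions and head size at least $2L$, this is possible if and only if the number of heads is unbounded. In particular, the minimal embedding dimension is exactly $d$. For the upper bound, one residual attention layer with $\mathcal O(\varepsilon^{-dL/\alpha})$ heads approximates every $\alpha$-Hölder map within $\varepsilon$. For the lower bound, which holds with or without rotary positions, any fixed number of heads per layer leaves a positive error, even with unlimited depth and arbitrary continuous maps as feed-forward layers. When $L\ge7$, some layer needs $\Omega(\sqrt{\log(1/\varepsilon)})$ heads. As an application, linear attention is not uniformly universal in embedding dimension $d$ at any model size.

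## 1. Introduction

A Transformer (Vaswani et al., 2017) can be enlarged in four ways: more blocks, wider feed-forward layers, more heads, or a larger embedding dimension. Approximation theory should tell us which of these resources can replace the others.

In integral norms, depth alone is enough. Yun et al. (2020) proved universality with two heads while keeping every token in its original space $\mathbb R^d$. He et al. (2026) obtained $L_2$ rates for the Hölder class in the same dimension, with a single Softmax head and all residual connections. Both constructions quantize the input and give up on the gaps between cells, so neither controls the worst-case error.

The uniform guarantees known to us first move the data into a larger space (Table 1). This leaves two questions which, to our knowledge, have not been answered. *Is embedding dimension $d$ enough for uniform approximation? If so, can depth and feed-forward width still replace heads?*

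**Table 1.** Results for input and output tokens in $\mathbb R^d$.

| Reference | Norm | Embedding dimension | Heads per layer | Conclusion |
|---|---|---|---|---|
| Yun et al. (2020) | Integral | $d$ | $2$ | Universal |
| He et al. (2026) | $L_2$ | $d$ | $1$ | Hölder rates |
| Alberti et al. (2023) | Uniform | Grows with $L$ | Bounded | Universal (equivariant maps) |
| Furuya et al. (2025) | Uniform | $4d$ | $d$ | Universal (in-context maps) |
| **Theorem 4.1** | Uniform | $d$ | $\mathcal O(\varepsilon^{-dL/\alpha})$, rotary | **Universal** |
| **Theorem 5.3** | Uniform | $d$ | Any fixed number | **Not universal** |

Our setting follows He et al. They let one residual Softmax layer carry all communication between positionally separated tokens, and they bound capacity by counting arithmetic and exponential operations. Our upper bound also uses one such layer. Our lower bound also counts exponentials, in *one attention layer* instead of the whole network, within a topological argument that removes depth from the bound. We make **three contributions**.

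***i*) An upper bound in dimension $d$.** One rotary attention layer approximates every polynomial map of a given degree to arbitrary accuracy, with a number of heads independent of that accuracy.

***ii*) A lower bound independent of depth and feed-forward size.** We hide a covering of a lens space, of prime degree $p$, in the target. Any good approximation must create the factor $p$ in a single layer. A feed-forward layer cannot do so because it acts on too few variables at once. An attention layer with few heads cannot because it has too few exponentials.

***iii*) Applications.** We determine the minimal embedding dimension of rotary Transformers, and we separate Softmax attention from linear attention of unlimited size.

## 2. Related Work

**Universality of Transformers.** Kajitsuka & Sato (2024) introduced the single-layer contextual mapping used by He et al. (2026). Besides the works in Table 1, uniform results appear in Hu et al. (2025), where attention layers are combined with additional linear transformations, and in *Approximation Theory for Transformers* (2026). The construction of Furuya et al. (2025) treats all lengths at once, whereas we fix $L$. Yu et al. (2025) prove lower bounds involving the head count for single-layer models.

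**Minimal Width.** Topological obstructions for narrow feed-forward networks were given by Johnson (2019) and Kim et al. (2024). Chu & Weinkove (2026) relate minimal width to immersions of projective spaces. For residual networks on $\mathbb R^n$ with one neuron per block, Zhou et al. (2026) show that the minimal state dimension is $n$ in integral norms and lies between $n$ and $2n$ in the uniform norm. These results do not cover our layers, which include all continuous maps of a token.

**Borrowed Tools.** Producing polynomials from derivatives of a smooth unit follows Leshno et al. (1993) and Mhaskar (1996). The operation count in He et al. is Theorem 8.14 of Anthony & Bartlett (1999). It rests on Karpinski & Macintyre (1997) and on the root bound of Khovanskii (1991), which we use directly. Prime degree is a classical obstruction to factoring polynomials (Ritt, 1922). Arnold (1970) used cohomology of coverings to obstruct superpositions of algebraic functions of few variables. We also use the genus of a covering (Schwarz, 1966) and the stably parallelizable lens spaces of Ewing et al. (1977).

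## 3. Preliminaries

**Notations.** Fix $d\ge1$ and $L\ge2$, and put $n=dL$. A sequence $X\in\mathbb R^{d\times L}\cong\mathbb R^n$ has tokens $x_1,\dots,x_L$, and $x_{1j}$ is the first coordinate of $x_j$. We write $|\cdot|$ for the Euclidean norm, $Q=[0,1]^n$, and $\|f\|_\infty=\sup_Q|f|$. Positive constants $c,C$ depend only on $d$ and $L$.

**Target Function Space.** For $\alpha\in(0,1]$ and $K>0$, the class $\mathcal H^\alpha(K)$ consists of the maps $f:Q\to\mathbb R^n$ whose components are bounded by $K$ and are $\alpha$-Hölder with constant $K$.

**Transformer Architecture.** Let $w$ be the embedding dimension, $m$ the head size, and $R$ a fixed orthogonal $m\times m$ matrix.

***i*)** An *attention layer* with $H$ heads is
$$
\mathrm{Attn}(X)_i=x_i+\sum_{h=1}^H W_O^hW_V^h\,\frac{\sum_j e^{s^h_{ij}}x_j}{\sum_j e^{s^h_{ij}}},\qquad s^h_{ij}=\langle R^iW_Q^hx_i,\;R^jW_K^hx_j\rangle, \tag{1}
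$$
where $W_Q^h,W_K^h,W_V^h\in\mathbb R^{m\times w}$ and $W_O^h\in\mathbb R^{w\times m}$. The choice $R=I$ gives the layer of Yun et al. and He et al. We call $R$ *rotary* if it is block diagonal and its blocks are plane rotations through distinct angles in $(0,\pi)$, as in Su et al. (2024).

***ii*)** A *token-wise layer* is a map $X\mapsto(\varphi_1(x_1),\dots,\varphi_L(x_L))$ with arbitrary continuous $\varphi_j:\mathbb R^w\to\mathbb R^w$. This includes residual feed-forward layers of every width and every continuous activation.

***iii*)** The class $\mathcal T_R(w,H)$ consists of all maps
$$
X\mapsto W_{\rm out}\,(\Phi_T\circ\cdots\circ\Phi_1)(W_{\rm in}X+E).
$$
Here $T$ is arbitrary, $W_{\rm in}\in\mathbb R^{w\times d}$, $W_{\rm out}\in\mathbb R^{d\times w}$ and $E\in\mathbb R^{w\times L}$. Each $\Phi_t$ is a token-wise layer or an attention layer with at most $H$ heads. We put $\mathcal T_R(w,\infty)=\bigcup_H\mathcal T_R(w,H)$.

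Our upper bound uses no token-wise layer and our lower bound allows all of them. Both therefore apply to the usual ReLU blocks.

**Problem Setting.** We study
$$
\mathcal E_R(H)=\sup_{f\in\mathcal H^\alpha(K)}\ \inf_{g\in\mathcal T_R(d,H)}\|f-g\|_\infty .
$$

## 4. Upper Bound on the Number of Heads

In this section $w=d$, and the positional encoding $E$ has columns $E_j=\mu_j\mathbf 1_d$ with $\mu_j=2^{j/(2L)}$.

**Theorem 4.1 (Upper Bound).** *Let $R$ be rotary with $m\ge2L$. For every $f\in\mathcal H^\alpha(K)$ and $\varepsilon\in(0,K]$, there are $\eta>0$ and an attention layer with at most $C(K/\varepsilon)^{n/\alpha}C^{1/\alpha}$ heads such that*
$$
\sup_{X\in Q}|\mathrm{Attn}(\eta X+E)-f(X)|\le\varepsilon .
$$
*Moreover, every continuous $f:Q\to\mathbb R^n$ is a uniform limit of maps $X\mapsto\mathrm{Attn}(\eta X+E)$.*

*Proof Sketches.* The full proof is in Appendix A.

**Step 1.** Rotary positions let a head read each relative position through its own linear functional (Lemma 4.2).

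**Step 2.** Combinations of such heads have arbitrary Taylor polynomials at $E$, independently at the $L$ output positions (Lemma 4.3).

**Step 3.** Shrinking the input towards $E$ turns Taylor polynomials into uniform approximations. Jackson's theorem gives the rate. ∎

**Lemma 4.2 (Score Functions).** *Let $R$ be rotary with $m\ge2L$. For every family $a=(a_r)_{|r|<L}$ in $\mathbb R^d$ and every $o\in\mathbb R^d$, some head has output $\phi_i(X;a)\,o$ at each position $i$, where*
$$
\phi_i(X;a)=\frac{\sum_je^{s_{ij}(X)}x_{1j}}{\sum_je^{s_{ij}(X)}},\qquad s_{ij}(X)=x_{1i}\,\langle a_{j-i},x_j\rangle .
$$

**Lemma 4.3 (Taylor Coefficients).** *Let $k\ge0$ and $H_k=L\binom{n+k}{n}$. As $a$ varies, the vectors $\big(\partial_X^\beta\phi_i(E;a)\big)_{i\le L,\ |\beta|\le k}$ span $\mathbb R^{H_k}$.*

**Remark 4.4 (Role of the Encoding).** The encoding makes the $L^2$ exponentials $e^{s_{ij}(E)}$ algebraically independent as functions of $a$. They can then be treated as free parameters, although the layer has no biases and shares its weights across positions.

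## 5. Lower Bound by Counting Exponentials

**Definition 5.1 (Multiplicity).** For a smooth map $\Phi:\mathbb R^n\to\mathbb R^n$, let
$$
\operatorname{mult}(\Phi)=\sup_{z\in\mathbb R^n}\#\{x:\Phi(x)=z,\ \det D\Phi(x)\neq0\}.
$$

**Theorem 5.2 (Khovanskii, 1991, Chapter 1).** *Consider $N$ equations $P_1=\dots=P_N=0$ in $N$ real unknowns. Suppose that $P_i$ is a polynomial of degree at most $m_i$ in the unknowns and in $\kappa$ fixed exponentials of linear forms of the unknowns. Then the number of nondegenerate solutions is at most*
$$
2^{\kappa(\kappa-1)/2}\,m_1\cdots m_N\Big(1+\sum_im_i\Big)^{\kappa}.
$$

**Theorem 5.3 (Lower Bound).** *For all $d\ge1$, $L\ge2$ and $H\ge1$, there is $\delta=\delta(d,L,H)>0$ such that*
$$
\mathcal E_R(H)\ge K\delta
$$
*for every head size and every $R$. If $d=1$ or $L\ge7$, one can take $\delta=e^{-CH^2}$. In that case, accuracy $\varepsilon<K$ on $\mathcal H^\alpha(K)$ requires $H\ge c\sqrt{\log(K/\varepsilon)}$.*

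The proof has three ingredients. The first is the operation count.

**Lemma 5.4 (Multiplicity of Attention).** *Let $w=d$ and $\kappa=HL^2$. Every attention layer with at most $H$ heads has multiplicity at most*
$$
\Lambda_H=2^{\kappa(\kappa+1)/2}(H+1)^n\big(1+2\kappa+n(H+1)\big)^{\kappa}\le e^{CH^2}.
$$

The second is a feature of the target that layers of small multiplicity cannot reproduce. Let $B_\rho$ be the open ball of radius $\rho$ about $0$ in $\mathbb R^n$.

**Definition 5.5 (Cyclic Pattern).** Let $p$ be prime and $q$ odd. Let $\mathbb Z/p$ act freely on $S^q$ by unitary maps, with quotient map $\pi:S^q\to Y$. A continuous $f:Q\to\mathbb R^n$ *contains a $(p,q)$-pattern of radius $\rho$* if, for some such action, there are a smooth $\iota:Y\to\mathbb R^n$ and a continuous $\xi:S^q\times\overline{B_\rho}\to\operatorname{int}Q$ satisfying:

1. $f(\xi(u,v))=\iota(\pi(u))+v$ for all $u,v$;
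2. $\xi(u,v)\ne\xi(u',v)$ whenever $u\neq u'$ and $\pi(u)=\pi(u')$.

The pattern is *admissible* if $q>d$ or $q=d=1$.

**Proposition 5.6 (Obstruction).** *Let $f$ contain an admissible $(p,q)$-pattern of radius $\rho$. Let $g$ be a finite composition of self-maps of $\mathbb R^{d\times L}$, each of which is either token-wise or smooth with multiplicity less than $p$. Then $\|f-g\|_\infty\ge\rho$.*

The third is a supply of targets.

**Lemma 5.7 (Existence of Patterns).** *For infinitely many primes $p$, some smooth $f\in\mathcal H^\alpha(K)$ contains an admissible $(p,q)$-pattern of radius $K\rho_p$, where $\rho_p>0$ depends only on $d,L,p$. If $d=1$ or $L\ge7$, this holds for every prime, with $\rho_p\ge cp^{-9}$.*

These three statements are proved in Appendices B and C.

*Proof of Theorem 5.3.* Take a prime $p>\Lambda_H$ and a target $f$ from Lemma 5.7. When $w=d$, the input and output embeddings are token-wise layers. By Lemma 5.4, Proposition 5.6 applies to every $g\in\mathcal T_R(d,H)$, so $\mathcal E_R(H)\ge K\rho_p$. If $d=1$ or $L\ge7$, Bertrand's postulate lets us choose $p\le2\Lambda_H$, which gives $\rho_p\ge e^{-CH^2}$. ∎

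**Remark 5.8 (Choice of Norm).** The $L_2$ analogue of $\mathcal E_I(1)$ is zero for $n>2\alpha$, by the upper bound of He et al. (2026). Thus $L_2$ and uniform errors are not comparable for this architecture. Their lower-bound proof passes from one norm to the other, and we do not use that step.

**Tightness Analysis.** The two theorems decide whether the error tends to zero, but the rates are far apart: $\sqrt{\log(1/\varepsilon)}$ heads against $\varepsilon^{-n/\alpha}$. The logarithm comes from Theorem 5.2. A multiplicity bound polynomial in $H$ would turn the same proof into a polynomial lower bound. For $d\ge2$ and $L\le6$ we obtain no rate.

## 6. Applications

**Corollary 6.1 (Minimal Embedding Dimension).** *Let $R$ be rotary with $m\ge2L$, let $w\le d$, and let $H\in\{1,2,\dots,\infty\}$. Then $\mathcal T_R(w,H)$ is dense in $C(Q,\mathbb R^n)$ if and only if $w=d$ and $H=\infty$.*

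*Proof.* For $w=d$, apply Theorems 4.1 and 5.3. For $w<d$, take a unit vector $v\in\ker W_{\rm in}$. Moving one token of the center of $Q$ by $\pm v/2$ gives two inputs at distance $1$ with the same output. Hence the error on the identity map is at least $1/2$. ∎

*Linear attention* is the layer (1) with the Softmax weights replaced by the scores $s^h_{ij}$ themselves.

**Corollary 6.2 (Linear Attention).** *There is a smooth map $Q\to\mathbb R^n$ at positive uniform distance from the set of all linear-attention Transformers of embedding dimension $d$. This holds with no restriction on depth, head count, head size, $R$, or the token-wise layers. The same map is a uniform limit of single rotary Softmax layers of embedding dimension $d$.*

*Proof.* A linear attention layer is a polynomial map of degree at most $3$, whatever the number of heads. By Bézout's theorem its multiplicity is at most $3^n$. Apply Lemma 5.7 and Proposition 5.6 with $p>3^n$. The last claim follows from Theorem 4.1. ∎

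Affine maps have multiplicity at most one. The conclusion therefore persists if convolutions or other affine token-mixing layers are also allowed.

## 7. Conclusion

For rotary Transformers with head size at least $2L$, uniform approximation needs no extra embedding coordinates, provided the number of heads may grow. In that dimension, neither depth nor feed-forward capacity can replace heads.

Three questions remain open: *i*) the true growth of the head count; *ii*) whether unboundedly many heads suffice in dimension $d$ when $R=I$, where we have proved only necessity; and *iii*) the smallest embedding dimension in which boundedly many heads suffice.

## Appendix Index

- Appendix A proves the upper bound.
- Appendix B proves the multiplicity bound and the obstruction.
- Appendix C constructs the hard targets.

## A. Upper Bound

**Roadmap.** We construct the heads (A.1), show that their Taylor coefficients are independent (A.2), and assemble the layer (A.3).

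### A.1. Proof of Lemma 4.2

Let $u=(1,0,1,0,\dots,1,0)^\top\in\mathbb R^m$. We claim that the rows $u^\top R^r$, $|r|<L$, are linearly independent. A relation $\sum_rc_ru^\top R^r=0$ forces the Laurent polynomial $\sum_rc_rz^r$ to vanish at $e^{\pm\mathrm i\theta}$ for every rotation angle $\theta$. These are $m\ge2L$ distinct points. A nonzero Laurent polynomial of this form has at most $2L-2$ nonzero roots, which proves the claim.

We can therefore choose $W_K$ with $u^\top R^rW_K=a_r^\top$ for all $|r|<L$. With $W_Q=ue_1^\top$, the score in (1) is
$$
x_{1i}\,u^\top R^{j-i}W_Kx_j=s_{ij}(X).
$$
Finally choose $W_O,W_V$ with $W_OW_V=oe_1^\top$. ∎

### A.2. Proof of Lemma 4.3

Let $\mathcal D_i\psi=\sum_{|\beta|\le k}c_{i\beta}\,\partial^\beta\psi(E)$, and suppose that
$$
\sum_i\mathcal D_i\phi_i(\cdot\,;a)=0\quad\text{for all }a. \tag{2}
$$
We must show that every $\mathcal D_i$ is zero.

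**Step 1. Freeing the exponentials.** The quantities $s_{ij}(E)=\mu_i\mu_j\langle a_{j-i},\mathbf 1_d\rangle$ are linear forms in $a$. They are linearly independent over $\mathbb Q$. Indeed, different offsets $r=j-i$ involve disjoint variables. For a fixed $r$, the numbers $\mu_i\mu_{i+r}=2^{r/(2L)}2^{i/L}$ are independent over $\mathbb Q$, because $z^L-2$ is irreducible.

Exponentials of distinct linear forms are linearly independent over the ring of polynomials. Hence a polynomial $P(a,z)$ that vanishes identically after the substitution $z_{ij}=e^{s_{ij}(E)}$ is the zero polynomial.

For $\tau_{ij}>0$, define
$$
\phi_i(X;a,\tau)=\frac{\sum_j\tau_{ij}e^{s_{ij}(X)}x_{1j}}{\sum_j\tau_{ij}e^{s_{ij}(X)}} .
$$
Write $\tau_{ij}e^{s_{ij}(X)}=z_{ij}e^{s_{ij}(X)-s_{ij}(E)}$ with $z_{ij}=\tau_{ij}e^{s_{ij}(E)}$. Every $X$-derivative of $\phi_i$ at $E$ is then a fixed polynomial in $(a,z)$ divided by a power of $\sum_jz_{ij}$. Clearing denominators in (2) gives a polynomial in $(a,z)$, which is zero by the previous paragraph. Therefore
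$$
\sum_i\mathcal D_i\phi_i(\cdot\,;a,\tau)=0\quad\text{for all }a\text{ and all }\tau>0. \tag{3}
$$

**Step 2. Isolating one position.** Fix $i$, set $\tau_{ii}=1$, and put $w_j=e^{s_{ij}(X)-s_{ii}(X)}$. Then
$$
\phi_i=x_{1i}+\frac{\sum_{j\ne i}\tau_{ij}w_j\,(x_{1j}-x_{1i})}{1+\sum_{j\ne i}\tau_{ij}w_j}.
$$
Differentiate (3) once in each $\tau_{ij}$ with $j\neq i$, and let these variables tend to $0$. Since $L\ge2$, the terms from other positions disappear. Expanding the denominator shows that $\phi_i$ becomes
$$
(-1)^L(L-2)!\;\Delta_i(X)\prod_{j\ne i}w_j,\qquad \Delta_i(X)=\sum_{j\ne i}(x_{1j}-x_{1i}).
$$
Moreover, $\prod_{j\neq i}w_j=\exp\langle B,x_{1i}X\rangle$, where $B$ has columns $a_{j-i}$ for $j\ne i$ and $-(L-1)a_0$ for $j=i$. Every $B\in\mathbb R^{d\times L}$ arises in this way. Differentiating in $B$ at $0$ gives
$$
\mathcal D_i\big(\Delta_i(X)\,P(x_{1i}X)\big)=0\quad\text{for every polynomial }P. \tag{4}
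$$

**Step 3. Reaching every Taylor polynomial.** The numbers $\mu_j$ are independent over $\mathbb Q$, because $z^{2L}-2$ is irreducible. Hence $\Delta_i(E)\ne0$. The map $X\mapsto x_{1i}X$ has Jacobian determinant $2\mu_i^n\neq0$ at $E$, so it is a local coordinate system. The functions in (4) therefore realize every Taylor polynomial of order $k$ at $E$. Thus $\mathcal D_i=0$. ∎

### A.3. Proof of Theorem 4.1

Choose $a^{(1)},\dots,a^{(H_k)}$ whose vectors in Lemma 4.3 form a basis. For each $i$ and each $|\beta|\le k$, some linear combination $\psi^{i,\beta}$ of the maps $(\phi_j(\cdot\,;a^{(h)}))_{j\le L}$ then satisfies
$$
\psi^{i,\beta}_j(E+Z)=\mathbf 1_{\{j=i\}}Z^\beta+\mathcal O(|Z|^{k+1})\qquad(Z\to0).
$$
Consequently, $\eta^{-|\beta|}\psi^{i,\beta}_j(E+\eta X)\to\mathbf 1_{\{j=i\}}X^\beta$ uniformly on $Q$ as $\eta\to0$.

Let $P$ be a polynomial map of degree at most $k$. Write its $i$-th token as $P(X)_i=E_i+\sum_\beta o_{i\beta}X^\beta$ with $o_{i\beta}\in\mathbb R^d$. By Lemma 4.2, a suitable choice of the $H_k$ output vectors gives
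$$
\mathrm{Attn}(\eta X+E)_j=\eta x_j+E_j+\sum_{i,\beta}\eta^{-|\beta|}\psi_j^{i,\beta}(E+\eta X)\,o_{i\beta}.
$$
The right side converges uniformly to $P(X)_j$. The density claim now follows from the Weierstrass theorem.

By the multivariate Jackson theorem, every $f\in\mathcal H^\alpha(K)$ lies within $CKk^{-\alpha}$ of a polynomial map of degree at most $k$. Take $k=\lceil(2CK/\varepsilon)^{1/\alpha}\rceil$, and then take $\eta$ small enough. The number of heads is $H_k\le L(k+1)^n$, which has the stated size. ∎

## B. Lower Bound

**Roadmap.** Section B.1 counts the exponentials of one layer. Section B.2 finds a layer that carries the factor $p$, and shows that no allowed layer can do so.

### B.1. Proof of Lemma 5.4

By adding zero heads, assume there are exactly $H$. To solve $\mathrm{Attn}(X)=Z$, regard the $\kappa=HL^2$ scores $s_{ij}^h$ as additional unknowns. Their definitions give $\kappa$ equations of degree at most $2$.

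Multiply the equations for the $i$-th output token by the positive quantity $\prod_h\sum_je^{s^h_{ij}}$. This gives $n$ equations of degree at most $H+1$ in $X$ and the $\kappa$ exponentials.

Adjoining explicitly defined unknowns preserves nondegeneracy of a solution, and so does multiplying equations by nonvanishing functions. Theorem 5.2 now gives the bound $\Lambda_H$. ∎

### B.2. Proof of Proposition 5.6

Suppose that $\|f-g\|_\infty<\rho$. Every token-wise layer is a composition of $L$ *single-token maps* $(x',x'')\mapsto(\varphi(x'),x'')$, where $x'\in\mathbb R^d$ is one token and $x''$ collects the others. Composition is continuous under locally uniform convergence. We may therefore replace each $\varphi$ by a polynomial while keeping the strict inequality.

Thus $g=\Phi_T\circ\dots\circ\Phi_1$, where each $\Phi_t$ is smooth and either is a single-token map or has multiplicity less than $p$. The space $Y$ is a closed connected $q$-manifold. Orient it so that $\pi$ has degree $p$.

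**Step 1. Pulling $Y$ back through the network.** Put $G_t=\Phi_T\circ\dots\circ\Phi_{t+1}$, so that $G_0=g$ and $G_T=\mathrm{id}$. By Sard's theorem, the maps
$$
\mathbb R^n\times Y\to\mathbb R^n,\qquad (x,y)\mapsto G_t(x)-\iota(y),\qquad 0\le t\le T,
$$
have a common regular value $v_0$ with $|v_0|<\rho-\|f-g\|_\infty$. The sets
$$
M_t=\{(x,y):G_t(x)=\iota(y)+v_0\}
$$
are orientable $q$-manifolds without boundary, and $\Phi_t\times\mathrm{id}$ maps $M_{t-1}$ into $M_t$.

Let $y_t:M_t\to Y$ be the projection. The kernel of its differential at $(x,y)$ is $\ker DG_t(x)\times\{0\}$. Hence $y_t$ is a local diffeomorphism exactly where $\det DG_t\ne0$. We give $M_t$ the level-set orientation for which the local sign of $y_t$ at these points is $\operatorname{sign}\det DG_t$. In particular, $y_T$ is an orientation-preserving diffeomorphism.

**Step 2. The pattern survives approximation.** By Definition 5.5, the map $\Xi(u,v)=(\xi(u,v),\pi(u))$ is injective on the compact set $S^q\times\overline{B_\rho}$. By invariance of domain, $U=\Xi(S^q\times B_\rho)$ is open in $\mathbb R^n\times Y$. When $|v|=\rho$,
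$$
g(\xi(u,v))-\iota(\pi(u))-v_0=v+(g-f)(\xi(u,v))-v_0\neq0. \tag{5}
$$
So $Z=M_0\cap U$ is compact and open in $M_0$, and is therefore a finite union of compact components of $M_0$.

The first coordinate of $\Xi^{-1}$ defines a continuous map $\hat u:Z\to S^q$ with $\pi\circ\hat u=y_0$. It is smooth because $\pi$ is a smooth covering. Take a regular value $u_*$ of $\hat u$, and put $O=\xi(u_*,B_\rho)$ and $z_*=\iota(\pi(u_*))+v_0$. The set $O$ is open, and $f$ maps its closure homeomorphically onto a closed ball with $z_*$ in its interior. In terms of the Brouwer degree,
$$
\deg\hat u=\sum_{x\in O,\ g(x)=z_*}\operatorname{sign}\det Dg(x)=\deg(g,O,z_*)=\deg(f,O,z_*)=\pm1 .
$$
The third equality uses the straight-line homotopy, which avoids $z_*$ on $\partial O$ as in (5). Hence $\hat u$ has degree $b$ with $p\nmid b$ on some component $C_0$ of $Z$.

**Step 3. One layer carries the factor $p$.** Let $C_t$ be the component of $M_t$ that contains the image of $C_0$. We obtain maps
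$$
C_0\to C_1\to\dots\to C_T\cong Y,
$$
whose composite $\pi\circ\hat u$ has degree $pb\neq0$. Thus $H_q(C_t;\mathbb Z)\ne0$ for each $t$, so each $C_t$ is compact.

Let $k_t$ be the degree of $C_{t-1}\to C_t$. Then $k_1\cdots k_T=pb$. All $k_t$ are nonzero, so all these maps are onto. Exactly one of the degrees, say $k_s$, is divisible by $p$.

**Step 4. This layer has multiplicity at least $p$.** Choose a regular value $y_*$ of $y_{s-1}|_{C_{s-1}}$ and a point $(z,y_*)\in C_s$. At each preimage $(x,y_*)\in C_{s-1}$, the map $y_{s-1}$ is a local diffeomorphism. It factors through $C_{s-1}\to C_s$, so $(z,y_*)$ is a regular value of that map and has at least $|k_s|\ge p$ preimages.

At each of them $\det DG_{s-1}(x)\neq0$, and hence $\det D\Phi_s(x)\ne0$. Thus $\operatorname{mult}(\Phi_s)\ge p$. It follows that $\Phi_s$ is a single-token map $(x',x'')\mapsto(\varphi(x'),x'')$.

**Step 5. The case $q=d=1$.** The map
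$$
(x',x'',y)\mapsto\big(x',(\varphi(x'),x'',y)\big)
$$
embeds the circle $C_{s-1}$ in the cylinder $\mathbb R\times C_s$, with winding number $k_s$. A simple closed curve in a cylinder has winding number $0$ or $\pm1$, a contradiction. From now on, assume $q>d$.

**Step 6. The covering is trivial over $C_{s-1}$.** Call a set $A\subset C_t$ *liftable* if $y_t|_A$ has a continuous lift to $S^q$. Let $\gamma\in H^1(Y;\mathbb F_p)$ classify $\pi$. Then $C_t$ is liftable exactly when $\gamma$ pulls back to zero on $C_t$. This holds for $C_0$, because of $\hat u$.

The map $C_0\to C_{s-1}$ has degree prime to $p$. By Poincaré duality, it induces an injection on cohomology with coefficients in $\mathbb F_p$. Hence $C_{s-1}$ is liftable.

**Step 7. The manifold $C_s$ is covered by $d+1$ liftable open sets.** First, every compact liftable set $A\subset C_s$ has a liftable neighborhood. To see this, extend a lift to a continuous map $\tilde u:C_s\to\mathbb R^{q+1}$ by Tietze's theorem. For $\omega$ near $A$, there is a unique point of $\pi^{-1}(y_s(\omega))$ nearest to $\tilde u(\omega)$, and it depends continuously on $\omega$.

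Let $\mathrm{pr}:C_s\to\mathbb R^d$ be the projection onto the token $x'$. Let $A$ be a connected component of a nonempty fiber $F=\mathrm{pr}^{-1}(z')$. Since $C_{s-1}\to C_s$ is onto, some point of $A$ has a preimage in $C_{s-1}$. Let $x'_*$ be the corresponding token of this preimage, so that $\varphi(x_*')=z'$. The formula
$$
(z',x'',y)\mapsto(x'_*,x'',y)
$$
defines a continuous map $A\to M_{s-1}$. Its image is connected and meets $C_{s-1}$, so it lies in $C_{s-1}$. The map preserves $y$. By Step 6, $A$ is liftable.

In a compact Hausdorff space, every neighborhood of a component contains a clopen set containing that component. Hence $F$ has a finite cover by relatively clopen liftable sets. After making them disjoint, we obtain a lift on all of $F$, and then on a neighborhood of $F$. By compactness of $C_s$, that neighborhood contains the preimage of an open ball about $z'$.

The Lebesgue number lemma now gives $\delta_0>0$ such that $\mathrm{pr}^{-1}(V)$ is liftable whenever $\operatorname{diam}V<\delta_0$. The space $\mathbb R^d$ is covered by $d+1$ open sets, each a disjoint union of open sets of diameter less than $\delta_0$. For example, take a fine triangulation and group the open vertex stars of its barycentric subdivision by the dimension of the original simplex. The preimages of these $d+1$ sets are liftable and cover $C_s$.

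**Step 8. Contradiction.** The pullback of $\pi$ to $C_s$ is a principal $\mathbb Z/p$-bundle that is trivial over each of $d+1$ open sets. A partition of unity gives an equivariant map from its total space to the join of $d+1$ copies of $\mathbb Z/p$ (Schwarz, 1966). This join has dimension $d$. The classifying map $C_s\to B\mathbb Z/p$ therefore factors, up to homotopy, through a $d$-dimensional complex. Since $q>d$, it is zero on $H_q(\,\cdot\,;\mathbb F_p)$.

On the other hand, the classifying map is homotopic to the composite $C_s\to Y\to B\mathbb Z/p$. The first map has degree $k_{s+1}\cdots k_T$, which is prime to $p$. The second is an isomorphism on $H_q(\,\cdot\,;\mathbb F_p)\cong\mathbb F_p$, because $Y$ is the $q$-skeleton of an infinite lens space. The composite is thus nonzero on $H_q(\,\cdot\,;\mathbb F_p)$, a contradiction. ∎

## C. Construction of the Hard Targets

**Roadmap.** We prove Lemma 5.7. Section C.1 reduces it to finding a local diffeomorphism along a sphere. Sections C.2–C.4 construct one in each case.

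### C.1. From Local Diffeomorphisms to Patterns

Regard $S^q$ as the unit sphere of $\mathbb R^{q+1}\times\{0\}\subset\mathbb R^n$. Let $f_0$ be a smooth $\mathbb R^n$-valued map on its closed $1/2$-neighborhood. Suppose that:

- $f_0|_{S^q}$ is constant on the orbits of $\mathbb Z/p$;
- $\|Df_0(u)^{-1}\|\le A$ for all $u\in S^q$;
- $\|D^2f_0\|\le B$ on the neighborhood.

Put $r=\min\{1/(2AB),1/4,1/p\}$. For $u\in S^q$ and $|v|\le r/(2A)$, the map
$$
x\mapsto x-Df_0(u)^{-1}\big(f_0(x)-f_0(u)-v\big)
$$
is a $1/2$-contraction of the closed ball of radius $r$ about $u$ into itself. Its fixed point $\xi(u,v)$ depends continuously on $(u,v)$ and satisfies $f_0(\xi(u,v))=f_0(u)+v$. Distinct points of an orbit are at distance at least $2\sin(\pi/p)\ge4/p>2r$. This gives both conditions of Definition 5.5.

To move the pattern into $Q$, fix a smooth cutoff $\chi$ that equals $1$ on the $1/4$-neighborhood of $S^q$ and is supported in the open $1/2$-neighborhood. Set
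$$
f(x)=\frac{cK}{\|f_0\|_{C^1}}\,(\chi f_0)(4x-2\cdot\mathbf 1_n).
$$
For small $c$, we have $f\in\mathcal H^\alpha(K)$. This map contains a $(p,q)$-pattern of radius $K\rho_p$, where
$$
\rho_p=\frac{c\,r}{2A\,\|f_0\|_{C^1}} . \tag{6}
$$

### C.2. The Case $d=1$

Take $q=1$, with $\mathbb Z/p$ acting by rotations. On $(\mathbb C\setminus\{0\})\times\mathbb R^{n-2}$, let
$$
f_0(z,x)=\big(|z|(z/|z|)^p,\ x\big).
$$
We may take $A=1$ and $B=Cp^2$, and $\|f_0\|_{C^1}\le Cp$. Equation (6) gives $\rho_p\ge cp^{-3}$.

In the remaining cases $d\ge2$. We put $\ell=\lceil d/2\rceil+1$ and $q=2\ell-1>d$, so that $S^q\subset\mathbb C^\ell$.

### C.3. The Case $d\ge2$ and $L\ge7$

Here $n\ge7d\ge8\ell-3$. Let $\mathbb Z/p$ act by scalar multiplication with $p$-th roots of unity.

Fix a smooth embedding $\mathsf e:\mathbb{CP}^{\ell-1}\to\mathbb R^{4\ell-4}$, which exists by Whitney's theorem. Fix also a smooth function $\chi_0$ that vanishes near $0$ and equals $1$ on $[1/(2\sqrt\ell),\infty)$. Put $\psi(\zeta)=\chi_0(|\zeta|)(\zeta/|\zeta|)^p$ and
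$$
\Gamma(z)=\big(|z|,\ \mathsf e([z]),\ \psi(z_1),\dots,\psi(z_\ell),\ 0,\dots,0\big)\in\mathbb R^{n-2\ell}.
$$
The nontrivial entries occupy $6\ell-3\le n-2\ell$ real coordinates. The map $\Gamma$ is invariant under the action. On $1/2\le|z|\le3/2$, its derivatives of order $j\le3$ are bounded by $Cp^j$.

Let $|z|=1$ and $J=D\Gamma(z)$. Decompose a vector as $\dot z=t\,\mathrm iz+z^\perp$, with $t$ real and $z^\perp$ real-orthogonal to $\mathrm iz$. The differential of $(|z|,\mathsf e([z]))$ has kernel exactly $\mathbb R\,\mathrm iz$, so compactness gives $|J\dot z|\ge c|z^\perp|$. For an index $j$ with $|z_j|\ge\ell^{-1/2}$, the entry $\psi(z_j)$ gives
$$
|J\dot z|\ge p\,|\operatorname{Im}(\dot z_j/z_j)|\ge|t|-\sqrt\ell\,|z^\perp| .
$$
Together these inequalities give $|J\dot z|\ge c|\dot z|$, with $c$ independent of $p$.

For $x\in\mathbb R^{n-2\ell}$, define
$$
f_0(z,x)=\big(\Gamma(z)+x,\ D\Gamma(z)^\top x\big)\in\mathbb R^{n-2\ell}\times\mathbb R^{2\ell}.
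$$
On the sphere $f_0=(\Gamma,0)$, which is constant on orbits. The equation $Df_0(z,0)(\dot z,\dot x)=(v_1,v_2)$ has the unique solution
$$
\dot z=(J^\top J)^{-1}(J^\top v_1-v_2),\qquad \dot x=v_1-J\dot z .
$$
We may therefore take $A=Cp^2$ and $B=Cp^3$, and $\|f_0\|_{C^1}\le Cp^2$. Then $r\ge cp^{-5}$, and (6) gives $\rho_p\ge cp^{-9}$.

### C.4. The Case $d\ge2$ and $L\ge2$

Here $q+1=2\ell\le2d\le n$. By Dirichlet's theorem, there are infinitely many primes $p\equiv1\pmod\ell$. For such $p$, let $b_1,\dots,b_\ell\in\{1,\dots,p-1\}$ be the $\ell$-th roots of unity modulo $p$. Let a generator of $\mathbb Z/p$ multiply $z_j$ by $e^{2\pi\mathrm ib_j/p}$. This action on $S^q$ is free.

We show that $TY\oplus\mathbb R$ is trivial. This is a special case of Ewing et al. (1977), and we include the short argument.

Let $\lambda$ be the complex line bundle on $Y$ associated with the standard character of $\mathbb Z/p$. Then $TY\oplus\mathbb R$ is the real bundle underlying $\bigoplus_j\lambda^{b_j}$. Put $\sigma=[\lambda]-1$ in the complex K-theory of $Y$. Since $\dim Y=2\ell-1$, the bundle $\lambda$ is pulled back from $\mathbb{CP}^{\ell-1}$, so $\sigma^\ell=0$.

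As $p>\ell$, the relation $(1+\sigma)^p=1$ takes the form $p\sigma(1+\text{nilpotent})=0$. Hence $p\sigma=0$. Now
$$
\sum_j\big([\lambda]^{b_j}-1\big)=\sum_{i=1}^{\ell-1}\sigma^i\sum_j\binom{b_j}{i}.
$$
Each inner sum is divisible by $p$. Indeed, $i!\binom bi$ is an integer polynomial in $b$ of degree $i<\ell$ with no constant term, $i!$ is prime to $p$, and $\sum_jb_j^t\equiv0\pmod p$ for $1\le t<\ell$.

Thus $TY\oplus\mathbb R$ is stably trivial. Its rank exceeds $\dim Y$, so it is trivial.

Hirsch's theorem (1959) states that a $q$-manifold immerses in $\mathbb R^{q+1}$ whenever its tangent bundle embeds in the trivial bundle of rank $q+1$. Let $\iota_0:Y\to\mathbb R^{q+1}$ be such an immersion. Since $Y$ is orientable, $\iota_0$ has a smooth unit normal $\nu$. For $u\in S^q$, $t>0$ and $x\in\mathbb R^{n-q-1}$, set
$$
f_0(tu,x)=\big(\iota_0(\pi(u))+(t-1)\,\nu(\pi(u)),\ x\big).
$$
This map is constant on the orbits in $S^q$, and its derivative is invertible along $S^q$. By compactness, Section C.1 applies and gives $\rho_p>0$. This completes the proof of Lemma 5.7. ∎
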